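\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\En}{\mathbb{E}_{\bs{\eta}}\,}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bydef}{\overset{\text{def}}{=}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\opvec}{vec}
\DeclareMathOperator{\opmat}{mat}
\newcommand{\mA}{\bs{A}}\newcommand{\mD}{\bs{D}}
\newcommand{\mH}{\bs{H}}\newcommand{\mI}{\bs{I}}
\newcommand{\mM}{\bs{M}}\newcommand{\mP}{\bs{P}}
\newcommand{\mQ}{\bs{Q}}\newcommand{\mR}{\bs{R}}
\newcommand{\mS}{\bs{S}}
\newcommand{\va}{\bs{a}}\newcommand{\vb}{\bs{b}}
\newcommand{\ve}{\bs{e}}\newcommand{\vf}{\bs{f}}
\newcommand{\vu}{\bs{u}}\newcommand{\vv}{\bs{v}}
\newcommand{\vx}{\bs{x}}\newcommand{\vy}{\bs{y}}
\newcommand{\vz}{\bs{z}}\newcommand{\veta}{\bs{\eta}}
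\newcommand{\tva}{\widetilde{\va}}
\newcommand{\pp}[1]{\mP^{\perp}_{#1}}
\newcommand{\lift}{\bs{\psi}}

\title{Randomized Kaczmarz Algorithm for Inconsistent Linear Systems:
A Short Proof of the Exact MSE Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the formula of Wang, Agaskar and Lu
for the mean squared error (MSE) of the randomized Kaczmarz algorithm (RKA) on
an inconsistent linear system. Their derivation vectorizes the second-moment
matrix and solves a forced linear recursion with a matrix geometric series and
a block inverse. We center the lifted error at the outset, so that no forced
recursion has to be solved, and the formula follows by iterating one identity.
A second identity shows that the inverses in the formula exist and yields the
limiting MSE; both facts were originally stated without proof. The argument
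also applies to rank-deficient matrices, where the block inverse does not
exist. Finally, we recover the noise-averaged MSE and check the formula on a
small example.
\end{abstract}

\section{Introduction}

The Kaczmarz algorithm \cite{kaczmarz} estimates a signal $\vx\in\R^n$ from
linear measurements
\begin{equation}\label{eq:model}
\vy=\mA\vx+\veta
\end{equation}
by enforcing one equation at a time. Here $\mA\in\R^{m\times n}$ has rank $n$
and nonzero rows $\va_1^T,\dots,\va_m^T$, and $\veta$ is a noise vector. An
iteration moves the current estimate to the nearest point of one of the
hyperplanes $\{\vu:\va_i^T\vu=y_i\}$.

Strohmer and Vershynin \cite{sv} showed that, without noise, the MSE decays
exponentially if row $i$ is drawn with probability
$\norm{\va_i}^2/\norm{\mA}_F^2$. Needell \cite{needell} treated noisy
measurements, and Zouzias and Freris \cite{zf} sharpened her estimate to
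\begin{equation}\label{eq:zf}
\E\norm{\vx^{(k)}-\vx}^2\le
\rho^k\norm{\vx^{(0)}-\vx}^2+\frac{\norm{\veta}^2}{\sigma_{\min}^2(\mA)},
\end{equation}
where $\rho=1-\sigma_{\min}^2(\mA)/\norm{\mA}_F^2$.

Agaskar, Wang and Lu \cite{awl} computed the MSE \emph{exactly} for consistent
systems by lifting the error to its Kronecker square; see \cite{baiwu,achlr}
for later developments. The subject of this paper is the exact formula for
inconsistent systems, due to Wang, Agaskar and Lu \cite[Prop.~1]{wal}. The
closest later result that we know is by Hu and Syed \cite[Thm.~1]{hs}. Working
on temporal difference learning, they obtained a formula of the same form for
stable random affine recursions from the theory of jump linear systems
\cite{cfm}.

In Section~\ref{sec:fixed} we prove the formula of \cite{wal} for arbitrary
sampling probabilities, noise and starting point. The proof consists of two
identities, \eqref{eq:compare} and \eqref{eq:key}, and an induction. Its
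ingredients are not new: the lifting comes from \cite{awl,wal}, and measuring
a state from its equilibrium is a textbook device, also used in \cite{hs}. Our
point is that applying the second directly to the first removes the rest of
the derivation. Section~\ref{sec:previous} describes what is saved, and what
is shared with the earlier proofs. We average over the noise in
Section~\ref{sec:noise} and work through an example in
Section~\ref{sec:example}.

\section{Exact Performance Analysis of RKA}\label{sec:fixed}

\subsection{Overview and Notation}

Fix $\veta$ and $\vx^{(0)}$. The row indices $i_1,i_2,\dots$ are independent,
and each equals $i$ with probability $p_i>0$. The algorithm computes
\begin{equation}\label{eq:update}
\vx^{(k)}=\vx^{(k-1)}+
\frac{y_{i_k}-\va_{i_k}^T\vx^{(k-1)}}{\norm{\va_{i_k}}^2}\,\va_{i_k}.
\end{equation}
Table~\ref{tb:var} lists our notation, which agrees with \cite{wal} apart from
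the abbreviation $\vb_i$. Substituting \eqref{eq:model} into
\eqref{eq:update}, we see that the error $\vz^{(k)}=\vx^{(k)}-\vx$ obeys
\begin{equation}\label{eq:z}
\vz^{(k)}=\pp{i_k}\vz^{(k-1)}+\vb_{i_k}.
\end{equation}
We use only the basic rules for the Kronecker product: it is bilinear, it
commutes with transposition, and
$(\bs{B}\otimes\bs{C})(\bs{U}\otimes\bs{V})=\bs{BU}\otimes\bs{CV}$. Vectors
count as one-column matrices, so that, for instance,
$(\bs{B}\vz)\otimes\vb=(\bs{B}\otimes\vb)\vz$. The operator $\opvec$ stacks
the columns of an $n\times n$ matrix, and $\opmat$ is its inverse.

\begin{table}[t]
\renewcommand{\arraystretch}{1.6}
\centering
\caption{Notation used throughout the paper.}
\label{tb:var}
\begin{tabular}{l|l||l|l}
Symbol & Definition & Symbol & Definition\\ \hline
$\tva_i$ & $\va_i/\norm{\va_i}$ &
$\vz^{\otimes2}$ & $\vz\otimes\vz$\\
$\pp{i}$ & $\mI-\tva_i\tva_i^T$ &
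$\vb_i$ & $\eta_i\tva_i/\norm{\va_i}$\\
$\mP$ & $\sum_i p_i\pp{i}$ &
$\vf$ & $\sum_i p_i\vb_i$\\
$\mQ$ & $\sum_i p_i\,\pp{i}\otimes\pp{i}$ &
$\ve$ & $\sum_i p_i\,\vb_i\otimes\vb_i$\\ \hline
$\mD$ & \multicolumn{3}{l}{
$\sum_i p_i\,(\pp{i}\otimes\vb_i+\vb_i\otimes\pp{i})$}
\end{tabular}
\end{table}

\subsection{Exact MSE Analysis Using Centered Lifting}

The following is the main result of \cite{wal}, together with the
invertibility that its statement presupposes.

\begin{proposition}\label{prop:mse}
The matrices $\mI-\mP$ and $\mI-\mQ$ are positive definite. Let
$\vv_2=(\mI-\mP)^{-1}\vf$, $\vv_1=(\mI-\mQ)^{-1}(\ve+\mD\vv_2)$ and
\[
\mH=\begin{pmatrix}\mQ&\mD\\ \bs{0}&\mP\end{pmatrix}.
\]
Then, for all $\veta$, $\vz^{(0)}$ and $k\ge0$,
\begin{multline}\label{eq:mse}
\E\norm{\vz^{(k)}}^2=\\
\begin{pmatrix}\opvec(\mI_n)\\ \bs{0}_n\end{pmatrix}^{T}
\left[\mH^k
\begin{pmatrix}[\vz^{(0)}]^{\otimes2}-\vv_1\\ \vz^{(0)}-\vv_2\end{pmatrix}
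+\begin{pmatrix}\vv_1\\ \vv_2\end{pmatrix}\right].
\end{multline}
\end{proposition}

\begin{IEEEproof}
The rows of $\mA$ span $\R^n$, so
$\vu^T(\mI-\mP)\vu=\sum_ip_i(\tva_i^T\vu)^2>0$ for $\vu\ne\bs{0}$. Moreover,
\begin{equation}\label{eq:compare}
\mI\otimes\mP-\mQ=\sum_ip_i\,(\tva_i\tva_i^T)\otimes\pp{i}
\end{equation}
is an average of symmetric idempotent matrices, and so is positive
semidefinite. As $\mI\otimes\mP$ is block diagonal with blocks $\mP$, we get
$\mQ\preceq\mI\otimes\mP\prec\mI$. This proves the first claim.

Define the \emph{centered lift} of a point $\vz\in\R^n$ by
\[
\lift(\vz)\bydef
\begin{pmatrix}\vz^{\otimes2}-\vv_1\\ \vz-\vv_2\end{pmatrix}.
\]
The definitions of $\vv_1$ and $\vv_2$ say that
\begin{equation}\label{eq:v}
\vv_1=\mQ\vv_1+\mD\vv_2+\ve,\qquad \vv_2=\mP\vv_2+\vf.
\end{equation}
Multiplying out $(\pp{i}\vz+\vb_i)^{\otimes2}$ and then substituting
\eqref{eq:v}, we find that for every $\vz$,
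\begin{equation}\label{eq:key}
\begin{aligned}
\sum_ip_i\,\lift(\pp{i}\vz+\vb_i)
&=\begin{pmatrix}\mQ\vz^{\otimes2}+\mD\vz+\ve-\vv_1\\
\mP\vz+\vf-\vv_2\end{pmatrix}\\
&=\mH\lift(\vz).
\end{aligned}
\end{equation}
Since $i_k$ is independent of $\vz^{(k-1)}$, \eqref{eq:z} and \eqref{eq:key}
give
\[
\E\lift(\vz^{(k)})=\mH\,\E\lift(\vz^{(k-1)})=\dots=\mH^k\lift(\vz^{(0)}).
\]
The upper block of this equation gives \eqref{eq:mse}, because
$\opvec(\mI_n)^T\vz^{\otimes2}=\sum_jz_j^2=\norm{\vz}^2$.
\end{IEEEproof}

\begin{remark}\label{rem:rank}
The proof of \eqref{eq:mse} works for any solution of \eqref{eq:v}, and a
solution exists whatever the rank of $\mA$. To see this, let
$\mR=\sum_ip_i\mR_i$ be an average of orthogonal projections. Since
$\vu^T(\mI-\mR)\vu=\sum_ip_i\norm{\vu-\mR_i\vu}^2$, the kernel of the
symmetric matrix $\mI-\mR$ is orthogonal to every $\ker\mR_i$. Hence its range
contains every $\ker\mR_i$. Now $\pp{i}\vb_i=\bs{0}$. Taking $\mR_i=\pp{i}$
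puts $\vf$ in the range of $\mI-\mP$, and taking $\mR_i=\pp{i}\otimes\pp{i}$
puts $\ve+\mD\vv_2$ in the range of $\mI-\mQ$. Thus \eqref{eq:mse} holds for
every $\mA$ with nonzero rows, with pseudoinverses in place of the inverses.
\end{remark}

\subsection{The Limiting MSE}

We return to matrices of rank $n$. The error floor was stated without proof in
\cite[Prop.~2]{wal}. It follows from the comparison \eqref{eq:compare} that we
have already made.

\begin{proposition}\label{prop:limit}
We have $\lambda_{\max}(\mQ)\le\lambda_{\max}(\mP)<1$ and $\mH^k\to\bs{0}$.
Consequently,
\[
\lim_{k\to\infty}\E\norm{\vz^{(k)}}^2=\tr\opmat(\vv_1).
\]
\end{proposition}

\begin{IEEEproof}
The inequalities follow from $\mQ\preceq\mI\otimes\mP\prec\mI$. Both $\mP$ and
$\mQ$ are averages of orthogonal projections, so their eigenvalues are
nonnegative. The block triangular matrix $\mH$ therefore has all its
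eigenvalues in $[0,1)$, and $\mH^k\to\bs{0}$. Now let $k\to\infty$ in
\eqref{eq:mse}.
\end{IEEEproof}

\subsection{Previous Derivations of the MSE}\label{sec:previous}

The derivation in \cite{wal} starts from a recursion for the matrix
$\vz^{(k)}(\vz^{(k)})^T$ and converts it to Kronecker form with the
vectorization identity for triple products. It joins the result to the
recursion for the mean, unrolls the forced system, sums a matrix geometric
series, and inverts $\mI-\mH$ block by block to recognize $\vv_1$ and $\vv_2$.
Our proof keeps the expansion of one step, which is the first equality in
\eqref{eq:key}. The matrix recursion and its vectorization disappear. The
unrolling, the series and the block inverse are replaced by the cancellation
of $\ve$ and $\vf$ in the second equality.

One can also reach \eqref{eq:mse} through \cite[Thm.~1]{hs}. That theorem
forms the vectorized moment equations and expresses their solution as its
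limit plus a transient \cite[Prop.~2]{hs}. In our notation, it assumes that
$\vf=\bs{0}$ and that $\mQ$ has spectral radius less than one. To use it for
RKA, one must prove this stability, shift the origin to $\vv_2$ (which changes
$\mD$, $\ve$ and $\mH$), and transform the answer back. Our proof of
\eqref{eq:mse} needs no change of coordinates and no limit, and as
Remark~\ref{rem:rank} shows, it survives when $\mI-\mH$ is singular. The gain
over this second route is nevertheless modest, since the same cancellation
underlies both. What we offer is a shorter complete argument within the
lifting approach, rather than an alternative to that approach. We also claim
no novelty for the eigenvalue bound on $\mQ$; estimates of this kind belong to
the study of consistent systems \cite{baiwu,achlr}.

\section{Average over the Noise}\label{sec:noise}

For completeness we deduce the noise-averaged formula \cite[Prop.~3]{wal},
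following the computation given there. Let the entries of $\veta$ be
uncorrelated, with mean zero and variance $\sigma^2$, and let $\veta$ be
independent of the row indices. The initial error remains fixed. We write
$\En$ for the expectation over $\veta$ and set, for an $n\times n$ matrix
$\mM$,
\[
g(\mM)\bydef\sum_i\frac{p_i^2}{\norm{\va_i}^2}
\left(\pp{i}\otimes\tva_i+\tva_i\otimes\pp{i}\right)\mM\tva_i.
\]

\begin{proposition}
The mean of $\vv_1$ is
\[
\bar{\vv}_1=\sigma^2(\mI-\mQ)^{-1}
\Big[\sum_i\frac{p_i\tva_i^{\otimes2}}{\norm{\va_i}^2}
+g\big((\mI-\mP)^{-1}\big)\Big],
\]
and for every $k\ge0$,
\begin{multline*}
\En\E\norm{\vz^{(k)}}^2=\opvec(\mI_n)^T\Big[\bar{\vv}_1+
\mQ^k\big([\vz^{(0)}]^{\otimes2}-\bar{\vv}_1\big)\\
-\sigma^2\sum_{\ell=0}^{k-1}\mQ^\ell
g\big(\mP^{k-1-\ell}(\mI-\mP)^{-1}\big)\Big].
\end{multline*}
\end{proposition}

\begin{IEEEproof}
The matrices $\mP$ and $\mQ$ do not involve $\veta$. For any $\mM$ that does
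not involve $\veta$, Table~\ref{tb:var} gives
\begin{gather*}
\En\mD=\bs{0},\qquad \En\mD\mM\vf=\sigma^2g(\mM),\\
\En\ve=\sigma^2\sum_ip_i\tva_i^{\otimes2}/\norm{\va_i}^2.
\end{gather*}
The expression for $\bar{\vv}_1$ follows. By induction, the upper blocks of
$\mH^k$ are $\mQ^k$ and
$\mS_k=\sum_{\ell=0}^{k-1}\mQ^\ell\mD\mP^{k-1-\ell}$. Now average
\eqref{eq:mse}. The term $\mS_k\vz^{(0)}$ has mean zero, and the mean of
$\mS_k\vv_2$ is obtained by taking $\mM=\mP^{k-1-\ell}(\mI-\mP)^{-1}$ in its
$\ell$th summand.
\end{IEEEproof}

\section{A Worked Example}\label{sec:example}

We illustrate \eqref{eq:mse} on a system that can be checked by hand. Let
$\mA$ have rows $(1,0)$, $(0,1)$, $(1,1)$, drawn with probabilities
$\frac14,\frac14,\frac12$, and let $\veta=(1,1,0)^T$ and $\vz^{(0)}=\bs{0}$.
The three rows send an error $(s,t)$ to $(1,t)$, $(s,1)$ and
$\frac12(s-t,\,t-s)$, respectively.

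The lifted vectors of the form $(\alpha,\beta,\beta,\alpha,\mu,\mu)^T$ form an
invariant subspace of $\mH$. In the coordinates $(\alpha,\beta,\mu)$, the
matrix $\mH$, the pair $(\ve,\vf)$ and the pair $(\vv_1,\vv_2)$ become
\[
\frac14\begin{pmatrix}2&-1&0\\-1&1&2\\0&0&1\end{pmatrix},\qquad
\frac14\begin{pmatrix}1\\0\\1\end{pmatrix},\qquad
\frac1{15}\begin{pmatrix}7\\1\\5\end{pmatrix}.
\]
For $k=1,2,3$, formula \eqref{eq:mse} gives
\[
\tfrac{14}{15}-\tfrac{13}{30}=\tfrac12,\qquad
\tfrac{14}{15}-\tfrac{11}{60}=\tfrac34,\qquad
\tfrac{14}{15}-\tfrac{43}{480}=\tfrac{27}{32}.
\]
Averaging directly over the row choices gives the same three values. The
limiting MSE is $\frac{14}{15}$, whereas the bound \eqref{eq:zf} tends to $2$.

\section{Conclusions}

We proved the exact MSE formula of Wang, Agaskar and Lu by observing that one
step of RKA multiplies the centered lift of the error, on average, by a fixed
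matrix. One matrix comparison shows that the centering vectors exist and that
the MSE converges to its error floor. Because the argument never inverts the
lifted system, the same formula holds for matrices of any rank.

\begin{thebibliography}{10}

\bibitem{kaczmarz}
S.~Kaczmarz, ``Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen,''
\emph{Bull. Internat. Acad. Polon. Sci. Lettres A}, pp.~355--357, 1937.

\bibitem{sv}
T.~Strohmer and R.~Vershynin, ``A randomized Kaczmarz algorithm with
exponential convergence,'' \emph{J. Fourier Anal. Appl.}, vol.~15, no.~2,
pp.~262--278, 2009.

\bibitem{needell}
D.~Needell, ``Randomized Kaczmarz solver for noisy linear systems,''
\emph{BIT Numer. Math.}, vol.~50, no.~2, pp.~395--403, 2010.

\bibitem{zf}
A.~Zouzias and N.~M. Freris, ``Randomized extended Kaczmarz for solving least
squares,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~34, no.~2, pp.~773--793,
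2013.

\bibitem{awl}
A.~Agaskar, C.~Wang, and Y.~M. Lu, ``Randomized Kaczmarz algorithms: Exact MSE
analysis and optimal sampling probabilities,'' in \emph{Proc. IEEE GlobalSIP},
2014.

\bibitem{baiwu}
Z.-Z. Bai and W.-T. Wu, ``On convergence rate of the randomized Kaczmarz
method,'' \emph{Linear Algebra Appl.}, vol.~553, pp.~252--269, 2018.

\bibitem{achlr}
T.~Anderson, M.~Collins, J.~Haddock, J.~Lok, and E.~Rebrova, ``Beyond
expectation: Concentration inequalities for randomized iterative methods,''
arXiv:2511.20877, 2025.

\bibitem{wal}
C.~Wang, A.~Agaskar, and Y.~M. Lu, ``Randomized Kaczmarz algorithm for
inconsistent linear systems: An exact MSE analysis,'' arXiv:1502.00190, 2015.

\bibitem{hs}
B.~Hu and U.~A. Syed, ``Characterizing the exact behaviors of temporal
difference learning algorithms using Markov jump linear system theory,'' in
\emph{Advances in Neural Information Processing Systems}, 2019,
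arXiv:1906.06781.

\bibitem{cfm}
O.~L.~V. Costa, M.~D. Fragoso, and R.~P. Marques, \emph{Discrete-Time Markov
Jump Linear Systems}. London: Springer, 2005.

\end{thebibliography}
\end{document}
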